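# Contractive Games With Erlang Clocks: Revision Rate Thresholds and Cycles for Impartial Pairwise Comparison Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents revise their strategies at the ticks of Poisson clocks, impartial pairwise comparison dynamics converge to the Nash equilibria of every contractive game. Kara, Martins and Arcak introduced Erlang clocks, stated a lower bound on the revision rate for convergence in strictly contractive games, and asked whether any bound is needed. This article gives three explicit rate conditions, each of which makes the equilibrium set of their deterministic model globally asymptotically stable. The first, for strictly contractive games, does not involve the steepness of the protocol. The second, for nondecreasing protocols, covers all contractive games, including zero-sum ones. The third, for strictly contractive games, does not involve the number of sub-strategies. For every number of sub-strategies above one, we also construct protocols and three-strategy strictly contractive games that have periodic orbits at arbitrarily large revision rates. These examples show that a bound is needed, that the earlier bound is insufficient as stated, and that our first condition has the optimal worst-case order for three strategies.

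## I. Introduction

In a population game, each of a large number of agents follows one of finitely many strategies and occasionally reconsiders its choice. A clock determines when it does so, and a revision protocol determines what it chooses [2]. For Poisson clocks, Hofbauer and Sandholm [3], extending work of Smith [4], proved that impartial pairwise comparison (IPC) protocols lead to the Nash equilibria of every contractive game. Fox and Shamma [5] interpreted this result through δ-passivity.

### A. Erlang Clocks and Contractive Games

Kara, Martins and Arcak [1] considered agents who must finish $m$ sub-strategies between revisions, each taking an exponential time with rate $\lambda$. Erlang clocks are also treated in Kara's dissertation [6]. For potential games, [1] proves convergence at every revision rate. For IPC protocols and strictly contractive games, [1, Theorem 2] asserts convergence when $\lambda$ exceeds an explicit constant $\underline\lambda$. This constant depends on $m$ and is undefined without strict contractivity. Whether convergence holds at every rate is left open there.

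### B. Thresholds and Cycles

We identify three quantities that govern the problem: the steepness $K$ of the protocol, the inverse contraction margin $1/\underline\gamma$ of the game, and $m$. Theorem 1 gives three convergence thresholds, each omitting one of these quantities. The one that omits $\underline\gamma$ needs a nondecreasing protocol but no strict contractivity. Theorem 2 shows, with three-strategy examples, that two of the quantities cannot be omitted at once. It also shows that [1, Theorem 2] needs a correction, which Theorem 1(a) supplies.

Our proofs start from the Lyapunov function of [3], [4], and the $H_\infty$ argument for Theorem 1(a) follows [1]. Part (b) rests on a cubic dissipation estimate, and part (c) on a change of variables of the kind used in averaging theory [9]. The cycles come from an energy balance in the tradition of Poincaré, Pontryagin and Melnikov [10]. Related work studies the Smith protocol with switching delays [7] and higher-order replicator dynamics [8]. Those dynamics differ from the ones considered here.

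## II. Overview of the Framework

### A. Population States and Games

There are $n\ge2$ strategies. Let $\Delta\subset\mathbb R^n$ be the probability simplex and $T\Delta:=\{\eta\mid\sum_i\eta_i=0\}$. We write $\mathbf e_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean norm, and $s_\pm:=\max\{\pm s,0\}$.

A game is a continuously differentiable map $\mathcal F:\mathbb R^n\to\mathbb R^n$. Its Nash set $\mathbb{NE}(\mathcal F)$ consists of those $\xi\in\Delta$ for which $\xi_i>0$ implies $\mathcal F_i(\xi)=\max_j\mathcal F_j(\xi)$.

**Definition 1.** Let $\underline\gamma$ and $\bar\gamma$ be the minimum and maximum of $-\eta^TD\mathcal F(\xi)\eta$ over $\xi\in\Delta$ and unit vectors $\eta\in T\Delta$. The game is *contractive* if $\underline\gamma\ge0$, and *strictly contractive* if $\underline\gamma>0$.

### B. Revision Protocols

**Definition 2.** An *IPC protocol* consists of Lipschitz functions $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R_{\ge0}$ such that $\phi_j(s)>0$ exactly when $s>0$. It is *nondecreasing* if every $\phi_j$ is.

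The Smith protocol is $\phi_j(s)=s_+$. For a payoff vector $p$, define the exit rates $q(p)$ and the matrix $Q(p)$ by
$$q_i(p):=\sum_j\phi_j(p_j-p_i),\qquad Q_{ij}(p):=\phi_j(p_j-p_i)\ \ (j\ne i),\qquad Q_{ii}(p):=-q_i(p).$$
A revising agent moves from $i$ to $j\ne i$ with probability $Q_{ij}/\lambda$. Accordingly, we call $\lambda>0$ *admissible* if
$$\lambda\ge c:=\max_{i,\ \xi\in\Delta}q_i(\mathcal F(\xi)).$$

## III. Erlang Evolutionary Dynamics

### A. The Deterministic Model

Let $m\ge2$, and let $x_l\in\mathbb R^n_{\ge0}$ list the proportions of agents in the $l$-th sub-strategy of each strategy. Set
$$\bar x:=\sum_{l=1}^mx_l,\qquad p:=\mathcal F(\bar x),\qquad y:=mx_m,\qquad v:=Q(p)^Ty.$$
We multiply the vector field of the Erlang Evolutionary Dynamics Model of [1] by $m$. This leaves its orbits and the meaning of $\lambda$ unchanged, and gives
$$\dot x_1=m\lambda(x_m-x_1)+v,\qquad \dot x_l=m\lambda(x_{l-1}-x_l)\quad(2\le l\le m).\tag{EEDM}$$
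In particular, $\dot{\bar x}=v$. For admissible $\lambda$, the set $\mathbb X:=\{x\ge0\mid\bar x\in\Delta\}$ is positively invariant, and its rest points form the set
$$\mathbb{ENE}(\mathcal F):=\{x\in\mathbb X\mid \bar x\in\mathbb{NE}(\mathcal F),\ x_l=\bar x/m\text{ for all }l\}.$$

### B. Constants for the Stability Analysis

For the protocol, let $K_j$ be the Lipschitz constant of $\phi_j$, and put $K:=\sum_jK_j$. For the game, put
$$L:=\max_{\xi\in\Delta}\ \max_{i,j,k,l}\ (\mathbf e_k-\mathbf e_l)^TD\mathcal F(\xi)(\mathbf e_i-\mathbf e_j).$$
If the game is strictly contractive, also define the condition number
$$\rho:=\max\ \frac{\zeta^TD\mathcal F(\xi)\eta}{\big(\underline\gamma\,|\eta^TD\mathcal F(\xi)\eta|\big)^{1/2}},$$
where the maximum is over $\xi\in\Delta$ and unit vectors $\zeta,\eta\in T\Delta$. Unlike $\bar\gamma/\underline\gamma$, it detects the skew-symmetric part of $D\mathcal F$.

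For the clock, put
$$G_m(s):=\frac{s}{(1+s/m)^m-1},\qquad \sigma:=\sup_{\omega>0}\frac{|1-G_m(\mathrm i\omega)|}{\omega},\qquad \mu:=\frac{m^2-1}{6m},$$
with $G_m(0)=1$. Appendix A shows that $\sigma\le\mu$.

## IV. Convergence for Contractive Games

**Theorem 1.** *Let the protocol be IPC and let $\lambda$ be admissible. Assume one of the following.*

*(a) $\mathcal F$ is strictly contractive and $\lambda>\sqrt{2(n-1)}\,\sigma\rho\,c$.*

*(b) $\mathcal F$ is contractive, the protocol is nondecreasing, and $\lambda\ge7\mu KL$.*

*(c) $\mathcal F$ is strictly contractive and $\lambda\ge2c+n^3KL^2/(3\underline\gamma)$.*

*Then $\mathbb{ENE}(\mathcal F)$ is Lyapunov stable, and*
$$\lim_{t\to\infty}\ \sup_{x(0)\in\mathbb X}\ \operatorname{dist}\big(x(t),\mathbb{ENE}(\mathcal F)\big)=0.$$

The proof is in Appendix B. The dynamics differ from the Poisson case because the revising agents have strategy distribution $y$ rather than $\bar x$. In (a), the contraction of the game absorbs this discrepancy. In (b), the game may provide no contraction, and the dissipation of the protocol is only cubic in the switching rates. We show that the effect of the discrepancy is cubic too, even near the boundary of $\Delta$. In (c), we use that $\bar x-y$ is the derivative of a quantity that is small uniformly in $m$.

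For comparison, the constant in [1, Theorem 2] is
$$\underline\lambda=2c\bar\sigma\left(\frac{n\bar\gamma}{(m+1)\underline\gamma}\right)^{1/2}.$$
Here $\bar\sigma$ depends only on $m$: in our time scale, $\bar\sigma/(m\lambda)$ is the $H_\infty$ gain from $v$ to $(x_l-x_m)_{l<m}$. The gain from $v$ to $\bar x-y=\sum_{l<m}(x_l-x_m)$ is $\sigma/\lambda$, so
$$\sigma\le\bar\sigma\sqrt{m-1}/m<\bar\sigma/\sqrt{m+1}.$$
Hence the threshold in (a) is below $\underline\lambda$ whenever $\rho^2\le2\bar\gamma/\underline\gamma$. This includes symmetric Jacobians, for which $\rho^2\le\bar\gamma/\underline\gamma$ by the Cauchy–Schwarz inequality. The next section shows that no valid threshold can lie below $\underline\lambda$ for all games.

## V. Cycles in Strictly Contractive Games

By a *cycle* we mean a periodic solution of (EEDM) in $\mathbb X$ along which $\bar x$ is not constant. A cycle stays at a positive distance from $\mathbb{ENE}(\mathcal F)$, so it rules out global attractivity.

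**Theorem 2.** *Let $n=3$.*

*(i) There are absolute constants $\kappa,R_0>0$ with the following property. For every $m\ge2$, $R\ge R_0$ and $1\le\lambda\le\kappa mR$, there exist a protocol $\phi_j(s)=\min\{\ell s_+,1/2\}$ with $\ell>0$, and an affine game with*
$$c\le1,\qquad L=1,\qquad \rho\le R,\qquad \bar\gamma=\underline\gamma\ge\frac1{2R},$$
*for which (EEDM) has a cycle.*

*(ii) Take the Smith protocol and any $\lambda\ge1$. For every sufficiently large $m$, there exists an affine strictly contractive game with $c\le1$ and $L\le1$ for which (EEDM) has a cycle.*

The proof is in Appendix C. Part (i) has three consequences.

First, it answers the question of [1] in the negative for every $m\ge2$. Since $\oint\dot p^T\dot{\bar x}\,dt<0$ on these cycles, the Erlang dynamics with these protocols are also not δ-passive from $p$ to $\bar x$.

Second, it contradicts [1, Theorem 2] as stated. For fixed $m$, the constant $\underline\lambda$ is bounded over these examples, whereas $\lambda$ can be arbitrarily large. The gap lies in the proof of [1, Proposition 2], which bounds a bilinear term $\zeta^TD\mathcal F\eta$ by the two associated quadratic forms. That step is valid for symmetric Jacobians but overlooks the skew-symmetric part. The results of [1] on potential games are unaffected.

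Third, it identifies the order of the worst-case threshold. Among three-strategy instances with $c\le1$ and $\rho\le R$, Theorem 1(a) gives convergence for every admissible $\lambda\ge mR/3$. For $R\ge R_0$, cycles occur up to $\lambda=\kappa mR$. The threshold is therefore $\Theta(mR)$, uniformly over $m\ge2$ and large $R$.

**Corollary 1.** *Consider nondecreasing IPC protocols and three-strategy strictly contractive games with $c\le1$ and $L\le1$. Fix $B\ge\max\{3,2R_0\}$. If any chosen two of $K$, $1/\underline\gamma$ and $m$ are required to be at most $B$, a single finite threshold on $\lambda$ ensures global convergence for all such instances. If only one is so restricted, no finite threshold does.*

*Proof.* The first claim follows from the three parts of Theorem 1, using $\rho\le nL/(4\underline\gamma)$, a consequence of (1) below. For the second, use Theorem 2(i) with $m=2$ and $R\to\infty$ when $m$ is restricted. Use it with $R=R_0$ and $m\to\infty$ when $1/\underline\gamma$ is restricted. Use Theorem 2(ii), where $K=3$, when $K$ is restricted. ∎

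## VI. A Rock-Paper-Scissors Example

Take the Smith protocol and, for $b\ge a>0$, the game
$$\mathcal F(\xi)=\begin{bmatrix}0&-a&b\\ b&0&-a\\ -a&b&0\end{bmatrix}\xi .$$
Here $K=3$, $L=a+2b$, $c=2a+b$ and $\underline\gamma=\bar\gamma=(b-a)/2$. For $b>a$, we have $\rho^2=1+3(a+b)^2/(b-a)^2$.

As $b\downarrow a$, the thresholds in (a) and (c) diverge, while the one in (b) stays bounded. For the zero-sum game $a=b=1$ and $m=4$, part (b) gives convergence for $\lambda\ge40$. For the game $(a,b)=(2,3)$ used in [1], part (c) gives convergence for all $m$ simultaneously once $\lambda\ge3470$. These values are sufficient, and we do not claim that they are necessary for these particular games.

## VII. Conclusion and Future Directions

Under Erlang clocks, nondecreasing IPC protocols converge in every contractive game once the revision rate exceeds an explicit threshold. In strictly contractive games, any IPC protocol admits a threshold independent of $m$, and another independent of $K$. For three strategies, the latter has the optimal worst-case order.

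We do not know whether Theorem 1(b) holds without monotonicity of the protocol, or whether its linear growth in $m$ is optimal. The best dependence on $n$ is also open. Finally, we have not determined the stability of the cycles in Theorem 2.

## Appendix

### A. Auxiliary Notation and Analysis

Write $\operatorname{osc}p:=\max_ip_i-\min_ip_i$ and $|\eta|_*:=\|\eta\|_1/2$. Every $\eta\in T\Delta$ is $|\eta|_*$ times a convex combination of vectors $\mathbf e_i-\mathbf e_j$. Hence, for $\zeta,\eta\in T\Delta$ and $\xi\in\Delta$,
$$\operatorname{osc}(D\mathcal F(\xi)\eta)\le L|\eta|_*,\qquad |\zeta^TD\mathcal F(\xi)\eta|\le L|\zeta|_*|\eta|_*.\tag{1}$$
Since $Q^T\xi=\sum_{i\ne j}\xi_iQ_{ij}(\mathbf e_j-\mathbf e_i)$, the Lipschitz bounds on the $\phi_j$ give, for all $\xi\in\mathbb R^n$,
$$|q_i(p)-q_i(p')|\le K\operatorname{osc}(p-p'),\qquad |(Q(p)-Q(p'))^T\xi|_*\le K\|\xi\|_1\operatorname{osc}(p-p').\tag{2}$$

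As in [3], let $V_i(p):=\sum_j\int_0^{p_j-p_i}\phi_j(s)\,ds$. The Jacobian of $V$ is $Q$. The function $\chi_p(s):=\sum_j\phi_j(p_j-s)$ is nonnegative and $K$-Lipschitz, and
$$q_i(p)=\chi_p(p_i),\qquad V_i(p)=\int_{p_i}^\infty\chi_p(s)\,ds.$$

**Proposition 1.** *For every payoff vector and every $\xi\ge0$,*
$$|Q^T\xi|_*\le\xi^Tq\le\sqrt{n^3/12}\,\|Q^T\xi\|,\qquad \xi^TQV\le0.\tag{3}$$
*If the protocol is nondecreasing, then*
$$\xi^TQV\le-\frac1{3K}\sum_i\xi_iq_i^3.\tag{4}$$

*Proof.* The first inequality is the triangle inequality. For the second, rank the strategies by increasing payoff, breaking ties arbitrarily, and let $r_i$ be the rank of $i$ minus $(n+1)/2$. Then $\|r\|^2\le n^3/12$, and $Q_{ij}>0$ implies $r_j-r_i\ge1$. Thus $\xi^Tq\le r^TQ^T\xi\le\|r\|\|Q^T\xi\|$.

Next,
$$-(QV)_i=\sum_{j\ne i}Q_{ij}\int_{p_i}^{p_j}\chi_p=\int_{p_i}^\infty\chi_p(s)\sum_{j:\,p_j>s}\phi_j(p_j-p_i)\,ds\ge0.$$
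For a nondecreasing protocol, the inner sum is at least $\chi_p(s)$. Since $\chi_p(p_i+s)\ge q_i-Ks$ for $s\ge0$, the integral is then at least $\int_0^{q_i/K}(q_i-Ks)^2ds=q_i^3/(3K)$. ∎

A *complete trajectory* is a solution $x:\mathbb R\to\mathbb X$ of (EEDM).

**Proposition 2.** *Along a complete trajectory, each $x_l-\bar x/m$ is the convolution of $v$ with an exponentially decaying scalar kernel on $[0,\infty)$. In particular, $y\in\Delta$ and*
$$e(t):=\bar x(t)-y(t)=\int_0^\infty h(s)v(t-s)\,ds.$$
*The Laplace transform of $h$ is $(1-G_m(s/\lambda))/s$, and*
$$\frac\sigma\lambda\le\int_0^\infty|h|\le\frac\mu\lambda,\qquad\int_0^\infty s|h(s)|\,ds\le\frac{\mu^2}{\lambda^2}.\tag{5}$$

*Proof.* Let $\varpi:=\exp(2\pi\mathrm i/m)$ and $X_k:=\sum_l\varpi^{kl}x_l$. Then
$$\dot X_k=m\lambda(\varpi^k-1)X_k+\varpi^kv,\qquad mx_l=\bar x+\sum_{k=1}^{m-1}\varpi^{-kl}X_k.$$
For $1\le k<m$, the equation for $X_k$ is stable with decay rate $2m\lambda\sin^2(\pi k/m)$. Its only bounded solution on $\mathbb R$ is therefore given by convolution. This proves the first claim, with
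$$h(s)=-\sum_{k=1}^{m-1}\varpi^k\exp\big(m\lambda(\varpi^k-1)s\big).$$
As $v\in T\Delta$, we get $e\in T\Delta$ and hence $y\in\Delta$.

In terms of transfer functions from $v$, (EEDM) gives $x_l=(1+s/(m\lambda))^{m-l}x_m$ and $\bar x=v/s$. Summing over $l$ gives $y=G_m(s/\lambda)\bar x$. This identifies the transform of $h$ and yields the first inequality in (5).

Finally, $\sum_{k=1}^{m-1}\sin^{-2}(\pi k/m)=(m^2-1)/3$. So the reciprocals of the decay rates sum to $\mu/\lambda$, and their squares sum to at most $\mu^2/\lambda^2$. This gives the other two inequalities. ∎

### B. Proof of Theorem 1

*1) Reduction to complete trajectories.* It suffices to prove that $v\equiv0$ along every complete trajectory. Indeed, Propositions 1 and 2 then give $x_l=\bar x/m$ and $\bar x^Tq=0$, so the trajectory lies in $\mathbb{ENE}(\mathcal F)$. The images of $\mathbb X$ under the time-$t$ maps are nested compact sets, and their intersection is the union of the complete trajectories. They therefore shrink to $\mathbb{ENE}(\mathcal F)$, which is the asserted uniform convergence. Lyapunov stability follows by combining this with Grönwall's inequality on bounded time intervals, since $\mathbb{ENE}(\mathcal F)$ consists of rest points.

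Fix a complete trajectory, and define the bounded functions
$$\mathcal L:=\bar x^TV(p),\qquad f:=\bar x^Tq(p),\qquad g:=y^Tq(p).$$
From $DV=Q$ and (1)–(3), we have almost everywhere
$$\dot{\mathcal L}=y^TQV+v^T\dot p+e^TQ\dot p,\tag{6}$$
$$\operatorname{osc}\dot p\le Lg,\qquad|\dot q_i|\le KLg,\qquad|(Q\dot p)_i|\le q_i\operatorname{osc}\dot p.\tag{7}$$
We will use the following implication:
$$v\in L^2(\mathbb R)\ \text{ or }\ v\in L^3(\mathbb R)\quad\Longrightarrow\quad f(t)\to0\text{ and }\mathcal L(t)\to0\text{ as }t\to\pm\infty.\tag{8}$$
To see this, note that $v$ is Lipschitz in $t$, so Barbalat's lemma gives $v\to0$. Then $e\to0$ by Proposition 2 and $g\to0$ by (3), so $f=g+e^Tq\to0$. Every limit point of $\bar x$ is thus a Nash equilibrium, where $\mathcal L$ vanishes.

*2) Part (a).* Let $E:=-v^T\dot p\ge\underline\gamma\|v\|^2$ and $\Lambda:=\sqrt{2(n-1)}\,\rho c$. The definition of $\rho$ gives $\operatorname{osc}\dot p\le\rho(2\underline\gamma E)^{1/2}$. A strategy with maximal payoff has zero exit rate, so $\|q\|\le c\sqrt{n-1}$. By (3), (6) and (7),
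$$\dot{\mathcal L}\le-E+\Lambda(\underline\gamma E)^{1/2}\|e\|\le\frac{\underline\gamma}2\big(\Lambda^2\|e\|^2-\|v\|^2\big).\tag{9}$$
Let $I=[-T,T]$ and split the convolution defining $e$ at time $-T$. Plancherel's theorem and the exponential decay of $h$ give
$$\|e\|_{L^2(I)}\le\frac\sigma\lambda\|v\|_{L^2(I)}+C,$$
with $C$ independent of $T$. Since $\Lambda\sigma/\lambda<1$ and $\mathcal L$ is bounded, integrating (9) shows that $v\in L^2(\mathbb R)$. Integrating (9) over $\mathbb R$ and using (8) now gives
$$0\le(\Lambda^2\sigma^2/\lambda^2-1)\|v\|^2_{L^2(\mathbb R)}.$$
Hence $v\equiv0$.

*3) Part (b).* Let $w:=(\sum_iy_iq_i^3)^{1/3}$. Since $y\in\Delta$, we have $g\le w\le c$, $\sum_iy_iq_i^2\le w^2$ and $\|v\|_1\le2w$. The protocol is nondecreasing, so $Q_{ij}>0$ implies $q_j\le q_i$. Therefore
$$\sum_i|v_i|q_i\le\sum_{i\ne j}y_iQ_{ij}(q_i+q_j)\le2w^2.$$
By (7), $q_i(t)\le q_i(t-s)+KL\int_0^sw(t-s')\,ds'$ for $s\ge0$. It follows that
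$$\sum_i|v_i(t-s)|\,q_i(t)\le2w(t-s)^2+2KL\,w(t-s)\int_0^sw(t-s')\,ds'.$$
Now $|e^TQ\dot p|\le Lw\sum_i|e_i|q_i$ by (7), and $v^T\dot p\le0$ by contractivity. Thus (4), (6) and Proposition 2 give
$$\dot{\mathcal L}(t)\le-\frac{w(t)^3}{3K}+2L\int_0^\infty|h(s)|\,w(t)w(t-s)\Big(w(t-s)+KL\int_0^sw(t-s')\,ds'\Big)ds.$$
For $0\le s'\le s$ and $I=[-T,T]$, the arithmetic–geometric mean inequality yields
$$\int_Iw(t)w(t-s)w(t-s')\,dt\le\int_Iw^3+c^3s.$$
The term $c^3s$ is not needed when $I=\mathbb R$. Put $\theta:=\mu KL/\lambda\le1/7$. Using (5) and the exponential decay of $h$, we obtain
$$\mathcal L(T)-\mathcal L(-T)\le-\frac{1-6\theta-6\theta^2}{3K}\int_Iw^3+C,$$
with $C$ independent of $T$. Since $1-6\theta-6\theta^2\ge1/49$, both $w$ and $v$ lie in $L^3(\mathbb R)$. Repeating the integration over $\mathbb R$ removes $C$, and the left side becomes zero by (8). Hence $w\equiv0$ and $v\equiv0$.

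*4) Part (c).* Put $\epsilon:=KL/\lambda$. Since $L\ge2\underline\gamma$ and $n\ge2$, the hypothesis implies
$$\frac{c+2KL}\lambda\le\frac12,\qquad\epsilon\le\frac14,\qquad\frac{12\underline\gamma}{n^3}\ge4L\epsilon.\tag{10}$$
Define
$$u:=\frac1{m\lambda}\sum_l(l-1)x_l,\qquad x^\circ:=\bar x+Q(p)^Tu,\qquad p^\circ:=\mathcal F(x^\circ).$$
Then $0\le u\le\bar x/\lambda$, and (EEDM) gives $\dot u=e$. As $q_i\le\lambda$, we have $x^\circ\in\Delta$. Almost everywhere,
$$\dot x^\circ=b+d,\qquad b:=Q(p)^T\bar x,\qquad d:=\Big(\frac{d}{dt}Q(p)\Big)^Tu.$$
Let $b^\circ:=Q(p^\circ)^T\bar x$ and $\delta:=\operatorname{osc}(p^\circ-p)$. From (1)–(3) and (7),
$$\delta\le Lf/\lambda,\qquad|b|_*\le f,\qquad|b^\circ-b|_*\le\epsilon f,\qquad|d|_*\le\epsilon g,\qquad\|b\|^2\ge12f^2/n^3.$$

The function $\mathcal L^\circ:=\bar x^TV(p^\circ)$ satisfies
$$\dot{\mathcal L}^\circ=v^TV(p^\circ)+(b^\circ)^TD\mathcal F(x^\circ)(b+d).$$
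Split the second term as $b^TD\mathcal Fb+(b^\circ-b)^TD\mathcal Fb+(b^\circ)^TD\mathcal Fd$. By (1) and (10), it is at most
$$-4L\epsilon f^2+L\epsilon f^2+\tfrac54L\epsilon fg.\tag{11}$$

The first term equals $\sum_{i\ne j}y_iQ_{ij}(p)\int_{p_j^\circ}^{p_i^\circ}\chi_{p^\circ}$. A summand can be positive only if $s:=p_j-p_i>0$ and $0<p_i^\circ-p_j^\circ\le\delta-s$. In that case $Q_{ij}(p)\le K_js$, and the integrand is at most $c+K\delta\le\frac54c$. Since $s(\delta-s)\le\delta^2/4$,
$$v^TV(p^\circ)\le\tfrac5{16}Kc\,\delta^2\le\tfrac5{32}L\epsilon f^2.\tag{12}$$

It remains to absorb the term $fg$. Let $r:=u^Tq$, so that $0\le r\le f/\lambda$. By (7),
$$\dot r=f-g+u^T\dot q\le f-g+\epsilon g,\qquad\dot f=v^Tq+\bar x^T\dot q\le(c+KL)g.$$
With (10), these give $\frac d{dt}(fr)\le f^2-\frac12fg$. Combining this with (11) and (12),
$$\frac d{dt}\Big(\mathcal L^\circ+\tfrac52L\epsilon fr\Big)\le-\tfrac{11}{32}L\epsilon f^2.$$
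The function in parentheses is bounded, so $f\in L^2(\mathbb R)$. Since $|v|_*\le g\le mf$, also $v\in L^2(\mathbb R)$. By (8) and $\delta\le Lf/\lambda$, the function in parentheses tends to zero as $t\to\pm\infty$. Hence $f\equiv0$ and $v\equiv0$. ∎

### C. Proof of Theorem 2

Throughout, $n=3$, and $Q$ and $V$ are those of the Smith protocol. They are positively homogeneous of degrees one and two. For a $2\pi$-periodic function $\psi$, we write $\langle\psi\rangle$ for its mean and $\hat\psi(k):=\langle\psi(\tau)\exp(-\mathrm ik\tau)\rangle$.

*1) A conservative reference orbit.* Fix $\xi$ in the relative interior of $\Delta$, and one of the two right-angle rotations of the plane $T\Delta$,
$$Jp=\pm\tfrac1{\sqrt3}(p_2-p_3,\ p_3-p_1,\ p_1-p_2)^T.$$
On $T\Delta$, the function $H(p):=\xi^TV(p)$ has gradient $Q(p)^T\xi$, and $p^T\nabla H=2H>0$ for $p\ne0$. The nonzero solutions of $p'=\alpha J\nabla H(p)$, for $\alpha>0$, therefore circle the origin along level curves of $H$.

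Choose $\alpha=\alpha_0$ so that the solution $p_0$ on $\{H=1\}$ has least period $2\pi$. It sweeps out area at a constant rate, because
$$(Jp_0)^Tp_0'=2\alpha_0.\tag{13}$$
Set $z_0:=(\alpha_0J)^{-1}p_0$, $v_0:=z_0'=Q(p_0)^T\xi$ and $V_0:=V(p_0)$. Define
$$a_k:=\hat V_0(k)^*\,\hat v_0(k),\qquad\Gamma(m,\omega):=\frac2m\sum_{k\ge1}\operatorname{Re}\big[G_m(\mathrm ik\omega)\,a_k\big].$$
The sequence $(a_k)$ is absolutely summable by the Cauchy–Schwarz inequality, and it does not depend on the time origin. Replacing $J$ by $-J$ reverses time and conjugates every $a_k$.

We also need the bound
$$|G_m(\mathrm i\omega)|\le m\qquad(\omega\in\mathbb R,\ m\ge2).\tag{14}$$
For $|\omega|\le2$, it follows from $|G_m(\mathrm i\omega)|\le1+2\mu\le1+m/3$. For $|\omega|\ge2$, it follows from $|1+\mathrm i\omega/m|^m-1\ge\omega^2/(2m)$.

*2) Producing a cycle.* The number $\Gamma$ measures the energy that the clock feeds into the reference orbit. When it is positive, it can balance the loss caused by strict contractivity.

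**Proposition 3.** *Given $\xi$, $J$ and $\Gamma_0>0$, there are $\varepsilon_0,C>0$ with the following property. Suppose that $m\ge2$, $\lambda,\omega>0$, $\Gamma(m,\omega)\ge\Gamma_0$, $0<\varepsilon\le\varepsilon_0$ and $C\varepsilon\omega\le m$. Then there is a matrix $M=\alpha J-\varepsilon\beta I$, with $\|M\|\le2\alpha_0$ and $\beta\ge1/C$, such that (EEDM) with the game*
$$\mathcal F(\cdot)=\lambda\omega M(\,\cdot-\xi)$$
*has a cycle along which every $q_i$ is at most $C\varepsilon\lambda\omega/m$.*

*Proof.* Let $\mathcal G$ be the operator that multiplies the $k$-th Fourier coefficient by $G_m(\mathrm ik\omega)/m$. By (14), it has norm at most one on $L^2$ and on periodic $H^1$. This is why all estimates below are uniform in $m$ and $\omega$.

Let $\mathcal B$ be the set of $(\eta,\alpha,\beta)\in L^2([0,2\pi];T\Delta)\times\mathbb R^2$ with
$$\|\eta\|_{L^2}\le B_1,\qquad|\alpha-\alpha_0|\le\alpha_0/2,\qquad|\beta|\le B_2,$$
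where $B_1,B_2$ will be chosen shortly. For such a triple, put $M=\alpha J-\varepsilon\beta I$ and solve on $[0,2\pi]$
$$p'=Mv,\qquad v=Q(p)^T(\xi+\varepsilon\eta),\qquad p(0)=p_0(0).$$
The right side is globally Lipschitz in $p$, with a Lipschitz constant that is square integrable in time. So the solution exists, is unique, and depends continuously in $H^1$ on the triple. Grönwall's inequality gives
$$p(\tau)=p_0(\alpha\tau/\alpha_0)+O(\varepsilon)\ \text{ uniformly},\qquad v(\tau)=v_0(\alpha\tau/\alpha_0)+O(\varepsilon)\ \text{ in }L^2,\tag{15}$$
with constants depending only on $\xi,B_1,B_2$. By (13), for small $\varepsilon$ we can write $p=\sqrt{H(p)}\,p_0(\vartheta)$, where $\vartheta$ is continuous, $\vartheta(0)=0$ and $\vartheta(\tau)=\alpha\tau/\alpha_0+O(\varepsilon)$. Define a map on $\mathcal B$ by
$$\eta^+:=\mathcal GM^{-1}p,\qquad\alpha^+:=\frac{2\pi\alpha}{\vartheta(2\pi)},\qquad\beta^+:=-\frac{\langle\eta^TQ(p)p'\rangle}{\langle\|v\|^2\rangle},$$
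where $M$ is inverted on $T\Delta$.

Since $v_0$ never vanishes, (15) gives
$$\|\eta^+\|_{L^2}\le C_1+O(\varepsilon),\qquad\alpha^+=\alpha_0+O(\varepsilon),\qquad|\beta^+|\le C_2B_1+O(\varepsilon),$$
where $C_1,C_2$ depend only on $\xi$. Take $B_1=C_1+1$ and $B_2=C_2B_1+1$. For small $\varepsilon$, the map sends the closed bounded convex set $\mathcal B$ continuously into itself. Its image is relatively compact, because $p$ is bounded in $H^1$. Schauder's theorem provides a fixed point.

At the fixed point, $\vartheta(2\pi)=2\pi$. Moreover,
$$\frac d{d\tau}H(p)=\big(v-\varepsilon Q(p)^T\eta\big)^Tp'=-\varepsilon\beta\|v\|^2-\varepsilon\eta^TQ(p)p'$$
has mean zero. Hence $p(2\pi)=p(0)$, and $z:=M^{-1}p$ is a nonconstant periodic solution of
$$z'=Q(Mz)^T(\xi+\varepsilon\mathcal Gz).\tag{16}$$
Both $z$ and $\mathcal Gz$ are bounded in periodic $H^1$, so they are continuous and uniformly bounded. In particular, $\xi+\varepsilon\mathcal Gz\ge0$ for small $\varepsilon$.

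Since $\alpha=\alpha_0+O(\varepsilon)$, equation (15), integration by parts and Parseval's identity give
$$\beta\langle\|v\|^2\rangle=-\langle(\mathcal Gz_0)^TV_0'\rangle+O(\varepsilon)=\langle(\mathcal Gv_0)^TV_0\rangle+O(\varepsilon)=\Gamma(m,\omega)+O(\varepsilon).$$
Thus $\beta\ge1/C$ and $\|M\|\le2\alpha_0$, for suitable $C$ and $\varepsilon_0$.

Now set
$$\bar x(t):=\xi+\frac\varepsilon m z(\lambda\omega t),\qquad y(t):=\xi+\varepsilon(\mathcal Gz)(\lambda\omega t).$$
By (16) and homogeneity, $\dot{\bar x}=Q(\mathcal F(\bar x))^Ty$. After enlarging $C$, the exit rates along this curve are at most $C\varepsilon\lambda\omega/m\le\lambda$. Hence $\lambda y+\dot{\bar x}\ge0$. The stable cascade
$$\dot x_1=-m\lambda x_1+\lambda y+\dot{\bar x},\qquad\dot x_l=m\lambda(x_{l-1}-x_l)\quad(2\le l\le m)$$
therefore has a unique periodic solution, and it is nonnegative.

Consider the $k$-th Fourier coefficients in the variable $\lambda\omega t$, and put $s=\mathrm ik\omega$. We have $\hat y=G_m(s)\hat{\bar x}$ and $G_m(s)+s=(1+s/m)^mG_m(s)$. So the cascade gives $m\hat x_l=(1+s/m)^{m-l}\hat y$. It follows that $mx_m=y$ and $\sum_lx_l=\bar x$. Thus $x$ is a cycle of (EEDM). ∎

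*3) Making $\Gamma$ positive.* For large $m$, we place a harmonic of the reference orbit near resonance with the clock.

**Proposition 4.** *Suppose that $\operatorname{Re}a_{k_1}\ne0$ for some $k_1\ge1$. Then there is $\Gamma_0>0$ such that, for every sufficiently large $m$, some choice of $J$ and some $\omega\in(0,4\pi/k_1]$ give $\Gamma(m,\omega)\ge\Gamma_0$.*

*Proof.* Fix $s\in\mathbb R$ and take $\omega=(2\pi/k_1)(1+s/m)$. If $k=jk_1$, then
$$(1+\mathrm ik\omega/m)^m=1+\frac{2\pi\mathrm ijs+2\pi^2j^2}m+O(m^{-2}),$$
so $G_m(\mathrm ik\omega)/m\to1/(s-\mathrm i\pi j)$ as $m\to\infty$. For all other $k$, the limit is zero. By (14) and dominated convergence, the average of $\Gamma(m,\omega)$ over the two choices of $J$ tends to
$$2\sum_{j\ge1}\frac{s}{s^2+\pi^2j^2}\operatorname{Re}a_{jk_1}.$$
This is an odd meromorphic function of $s$ with a pole at $\mathrm i\pi$. It cannot vanish identically on $\mathbb R$, so it is positive at some real $s$. ∎

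The case $m=2$ and part (ii) need an asymmetric reference orbit.

**Proposition 5.** *There is an interior $\xi$ with $\sum_{k\ge1}k^{-1}\operatorname{Im}a_k\ne0$. There is also an interior $\xi$ with $\operatorname{Re}a_k\ne0$ for infinitely many $k$.*

*Proof.* In any linear coordinates on $T\Delta$, let $\nu_\theta$ be the unit vector with polar angle $\theta$. The curve $\{H=1\}$ has radius $r(\theta)=H(\nu_\theta)^{-1/2}$. By (13), up to a shift and a reversal, time along it is
$$\tau(\theta)=2\pi\int_0^\theta r^2\Big/\int_0^{2\pi}r^2.\tag{17}$$

Take $\xi=\big(\tfrac45(1-\delta^2),\tfrac15(1-\delta^2),\delta^2\big)$ with $\delta\downarrow0$. Use the coordinates $U=(p_1-p_2)/\sqrt{10}$ and $W=\delta(p_1-p_3)$. Then
$$V_1=5U_-^2+\frac{W_-^2}{2\delta^2},\qquad V_2=5U_+^2+\tfrac12\big(\sqrt{10}\,U-W/\delta\big)_+^2,$$
$$\delta^2V_3=\tfrac12W_+^2+\tfrac12\big(W-\sqrt{10}\,\delta U\big)_+^2.$$
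For small $\delta$ we have $H\ge\frac12(U^2+W^2)$, so the radii are uniformly bounded. On $\{W>0\}$, $H$ tends locally uniformly to $U_+^2+4U_-^2+W^2$. On $\{W<0\}$, it tends to infinity.

Choose $J$ so that the orbit runs clockwise in these coordinates, and start it on the positive $W$-axis. By (17), its coordinates converge boundedly, for almost every $\tau$, to
$$(U,W)=\begin{cases}\big(\tfrac12\sin\tfrac{3\tau}4,\ \cos\tfrac{3\tau}4\big),&-2\pi/3<\tau\le0,\\[2pt] \big(\sin\tfrac{3\tau}8,\ \cos\tfrac{3\tau}8\big),&0\le\tau<4\pi/3.\end{cases}\tag{18}$$
Along the orbit, $V_1$ and $V_2$ are $O(1)$, $\alpha_0z_0=O(1/\delta)$, and $\delta^2V_3=W_+^2+O(\delta)$. The third component of $\alpha_0z_0$ is $\pm\sqrt{10/3}\,U$. So only the third components survive in the following limits, where $U$ and $A:=W^2$ are given by (18):
$$\alpha_0\delta^2a_k\to\pm\sqrt{10/3}\ \mathrm ik\,\hat U(k)\overline{\hat A(k)},\tag{19}$$
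$$2\alpha_0\delta^2\sum_{k\ge1}\frac{\operatorname{Im}a_k}k=\alpha_0\delta^2\big(\langle z_0^TV_0\rangle-\langle z_0\rangle^T\langle V_0\rangle\big)\to\pm\sqrt{10/3}\,\big(\langle UA\rangle-\langle U\rangle\langle A\rangle\big).$$
Direct integration gives $\langle UA\rangle=1/(3\pi)$, $\langle U\rangle=1/\pi$ and $\langle A\rangle=1/2$. The last limit is nonzero, which proves the first claim.

For the second claim, note that the periodic extension of $U$ has a single jump, of size $-3/2$, at $\tau_1=4\pi/3$. The function $A$ is $C^1$, and $A''$ jumps by $27/32$ at both $0$ and $\tau_1$. Integration by parts gives
$$2\pi\mathrm ik\,\hat U(k)=-\tfrac32\exp(-\mathrm ik\tau_1)+O(1/k),$$
$$2\pi(\mathrm ik)^3\hat A(k)=\tfrac{27}{32}\big(1+\exp(-\mathrm ik\tau_1)\big)+O(1/k).$$
Consequently,
$$\operatorname{Re}\big[\mathrm ik\,\hat U(k)\overline{\hat A(k)}\big]=\frac{81\sin(4\pi k/3)}{256\pi^2k^3}+O(k^{-4}).$$
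By (19), for each large $k$ not divisible by three, $\alpha_0\operatorname{Re}a_k$ is not identically zero as a function of $\xi$.

This function is real analytic on the interior of $\Delta$. Indeed, in fixed coordinates, $H(\nu_\theta)$ is linear in $\xi$, continuous in $\theta$, and positive. So $r(\theta)$ and $\tau(\theta)$ extend holomorphically near any interior $\xi$, uniformly in $\theta$. Since $p_0=r\nu_\theta$ and $V_0=r^2V(\nu_\theta)$, changing variables from $\tau$ to $\theta$ shows that their Fourier coefficients are real analytic in $\xi$. Hence so is $\alpha_0a_k=\mathrm ik\,\hat V_0(k)^*J^{-1}\hat p_0(k)$.

The zero set of each of these countably many functions has measure zero. Any $\xi$ outside their union proves the second claim. ∎

*4) Part (i).* We first find, for every $m\ge2$, a choice of $(\xi,J,\omega)$ with $\Gamma(m,\omega)>0$.

At the barycenter, $H(p)=\frac12\|p\|^2$, so $v_0=p_0$ is a pure first harmonic. Thus $a_k=0$ for $k\ge2$, and $2\operatorname{Re}a_1=\langle v_0^TV_0\rangle<0$ by (4). Proposition 4, with $k_1=1$, covers all large $m$, with a uniform positive lower bound on $\Gamma$ and $\omega\le4\pi$.

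For each remaining $m\ge3$, the function $1/G_m$ is a polynomial of degree $m-1$ whose roots lie in the open left half-plane. Its argument along the positive imaginary axis runs continuously from $0$ to $(m-1)\pi/2\ge\pi$. Hence $\operatorname{Re}G_m(\mathrm i\omega)<0$ for some $\omega>0$. At the barycenter, the average of $\Gamma$ over the two choices of $J$ is then $\frac2m\operatorname{Re}G_m(\mathrm i\omega)\operatorname{Re}a_1>0$.

For $m=2$, we have $G_2(s)=1/(1+s/4)$, and dominated convergence gives
$$\lim_{\omega\to\infty}\omega\,\Gamma(2,\omega)=4\sum_{k\ge1}k^{-1}\operatorname{Im}a_k.$$
By Proposition 5, this limit is positive for suitable $\xi$ and $J$.

Only finitely many pairs $(\xi,J)$ and finitely many exceptional values of $m$ have been used. So there are absolute constants $\Gamma_0,\bar\omega>0$ with $\Gamma\ge\Gamma_0$ and $\omega\le\bar\omega$ for all our choices. Proposition 3 therefore applies with absolute constants $\varepsilon_0$ and $C$. Its game satisfies
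$$\underline\gamma=\bar\gamma=\lambda\omega\varepsilon\beta>0,\qquad\rho=\frac{\|M\|}{\varepsilon\beta}\le\frac{C_3}\varepsilon,$$
where $C_3$ is absolute. Put
$$R_0:=C_3/\varepsilon_0,\qquad\kappa:=1/(2CC_3\bar\omega),\qquad\varepsilon:=C_3/R.$$
If $R\ge R_0$ and $1\le\lambda\le\kappa mR$, then $C\varepsilon\lambda\omega/m\le1/2$. So Proposition 3 gives a game with $\rho\le R$, and a cycle on which all exit rates are at most $1/2$.

Let $\ell$ be the constant $L$ of this game. Divide the game by $\ell$ and use the protocol $\min\{\ell s_+,1/2\}$. The switching rates along the cycle are unchanged, and so is $\rho$. Now $c\le1\le\lambda$ and $L=1$. Finally, $\bar\gamma=\underline\gamma$ and the definition of $\rho$ give $L\le2\rho\underline\gamma$, so $\underline\gamma\ge1/(2R)$.

*5) Part (ii).* Take $\xi$ from the second claim of Proposition 5, and choose $k_1\ge32\pi\alpha_0\lambda$ with $\operatorname{Re}a_{k_1}\ne0$. For every large $m$, Propositions 4 and 3, with $\varepsilon$ small, give a cycle for an affine strictly contractive game satisfying
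$$L\le2\lambda\omega\|M\|\le16\pi\alpha_0\lambda/k_1\le1/2.$$
Since $\mathcal F(\xi)=0$, inequality (1) gives $\operatorname{osc}\mathcal F\le L$ on $\Delta$. Hence $c\le2L\le1\le\lambda$. ∎
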